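\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\gammab}{\boldsymbol{\gamma}}
\newcommand{\xib}{\boldsymbol{\xi}}

\begin{document}

\title{A Short Stability Proof for Incremental\\
DER Control on Linearized Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan, Cavraro, Zamzam, and Cort\'es studied a local incremental rule
for the active and reactive powers of distributed energy resources
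(DERs). For a linearized grid with constant loads, their main theorem
gives a unique and globally asymptotically stable equilibrium. It
assumes non-increasing control curves of bounded slope, together with
explicit bounds on the reactive slope and on the positive stepsize. We
give a shorter and more elementary proof, with the same hypotheses and
constants. One completed square replaces the construction and spectral
analysis of the closed-loop matrices, and the two bounds correspond to
the two signs of one absolute value. The proof shows that the power
update is a contraction, so existence, uniqueness, and exponential
convergence follow together.
\end{abstract}

\begin{IEEEkeywords}
DER Control; Global Stability; Contraction; Sector Condition.
\end{IEEEkeywords}

\section{Introduction}

An inverter that adjusts its power in response to its own voltage also
moves the voltages of the other inverters on the feeder. Local
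controllers therefore form a coupled feedback loop, which can
oscillate. When both active and reactive powers are controlled, the
loop closes through two network matrices that need not be
proportional. This paper gives a short proof of a known stability
guarantee for that setting.

\subsubsection*{Literature Review}
For reactive power alone, local voltage control has been analyzed
through associated optimization problems~\cite{ZL,ZFLCL}, and through
diagonal matrices of difference quotients of the control
curves~\cite{YCSC}. Yuan, Cavraro, Zamzam, and
Cort\'es~\cite[Theorem~IV.1]{YCZC} carry the second method over to
joint active and reactive control. They split the reactance matrix into
a multiple of the resistance matrix and a remainder, and then bound the
closed-loop matrices using a similarity transformation and extreme
eigenvalues. We know of no other proof of their theorem. The closest
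later argument is~\cite[Theorem~III.3]{YFSC}, which expands a quadratic
Lyapunov function weighted by the inverse reactance matrix. It allows
non-local monotone controllers, but treats reactive power only, and the
slope enters its stepsize bound quadratically.

Shifting a sector nonlinearity to the center of its sector is a
classical device, see Zames~\cite{Zames}. In operator theory, it
amounts to writing a cocoercive map as a combination of the identity
and a nonexpansive map, see~\cite{GM} and, for a geometric
account,~\cite{RHY}.

\subsubsection*{Statement of Contributions}
We reprove~\cite[Theorem~IV.1]{YCZC} under its own assumptions: a
linearized grid, constant loads, non-increasing curves, and the slope
and stepsize bounds in~\eqref{eq:cond} below. Our contribution is to
observe that centering the sector makes the closed-loop matrices
unnecessary and loses nothing in the constants. We also pass from the
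voltages to the power setpoints, a step left implicit in~\cite{YCZC}.
The comparison of two voltage trajectories, the splitting of the
reactance matrix, and the estimate of the remainder come
from~\cite{YCZC}. Our weighted norm is implicit there, and its
reactance analogue is explicit in~\cite{YFSC}. No result of the cited
works is assumed.

\subsubsection*{Notation}
Vectors and matrices are in boldface. We write $\|\cdot\|$ for the
Euclidean norm and its induced matrix norm, and
$\kappa(\Abf)=\|\Abf\|\|\Abf^{-1}\|$. For the symmetric positive
definite matrix $\Rbf$ introduced below, let
$\|\xbf\|_*:=(\xbf^\top\Rbf^{-1}\xbf)^{1/2}$. The usual bounds on a
positive definite quadratic form read
\begin{equation}\label{eq:norms}
\|\xbf\|_*\le\|\Rbf^{-1}\|^{\frac12}\|\xbf\|,\qquad
\|\xbf\|\le\|\Rbf\|^{\frac12}\|\xbf\|_*,
\end{equation}
and the product of these two constants is $\kappa(\Rbf^{\frac12})$.

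\section{Distribution Grid Modeling}

We use the model of~\cite{YCZC}. Let $\Cc$ be the set of the $C$ buses
that host DERs, and let $\pbf,\qbf,\vbf\in\real^C$ list their
controlled active powers, controlled reactive powers, and voltage
magnitudes. The linearized power flow equations are
\begin{equation}\label{eq:grid}
\vbf=\Rbf\pbf+\Xbf\qbf+\hat\vbf,
\end{equation}
where the resistance and reactance matrices $\Rbf$ and $\Xbf$ are
symmetric positive definite. The vector $\hat\vbf$ accounts for the
substation voltage and the loads. As in~\cite{YCZC}, the loads, and
hence $\hat\vbf$, are constant.

\section{Problem Formulation and Proposed Approach}

Each bus $n\in\Cc$ has two differentiable \emph{equilibrium functions}
$\gamma_n,\xi_n:\real\to\real$, which assign active and reactive power
targets to the voltage $v_n$. They may depend on the local load, which
is fixed and so omitted from the notation. Stacking them gives
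$\gammab(\vbf)$ and $\xib(\vbf)$. The state
$\ubf=(\pbf,\qbf)\in\real^{2C}$ follows the incremental rule
\begin{subequations}\label{eq:sys}
\begin{align}
\pbf(t+1)&=(1-\epsilon)\pbf(t)+\epsilon\gammab(\vbf(t)),\\
\qbf(t+1)&=(1-\epsilon)\qbf(t)+\epsilon\xib(\vbf(t)),
\end{align}
\end{subequations}
where $\vbf(t)$ is given by~\eqref{eq:grid} and $\epsilon$ is the
stepsize. The problem is to show that~\eqref{eq:sys} has exactly one
equilibrium, and that it is stable and attracts every trajectory.

\subsubsection*{Centering the Slopes}
If a scalar function has slopes in $[-L,0]$, adding $\frac L2v$ to it
leaves slopes in $[-\frac L2,\frac L2]$. A plain Lipschitz bound then
carries all the information about monotonicity, so the triangle
inequality can be applied without discarding it. In the network, a
change $\gbf$ in the injections reaches the voltages as $\Rbf\gbf$. We
work with $\|\cdot\|_*$ because the associated inner product of
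$\Rbf\gbf$ with a voltage change $\ebf$ is $\sum_n g_ne_n$, which can
be estimated one bus at a time.

\section{Stability of the Incremental Control Strategy}

Let the slope bounds
\[
L_p:=\max_{n\in\Cc}\sup_{v\in\real}|\gamma_n'(v)|,\qquad
L_q:=\max_{n\in\Cc}\sup_{v\in\real}|\xi_n'(v)|
\]
be finite. Let $\alpha^*$ minimize $\|\Xbf-\alpha\Rbf\|$ over
$\alpha\ge0$, put $\hat\Xbf:=\Xbf-\alpha^*\Rbf$, and abbreviate
\[
a:=\kappa(\Rbf^{\frac12})\|\hat\Xbf\|L_q,\qquad
b:=(L_p+\alpha^*L_q)\|\Rbf\|.
\]
The following is~\cite[Theorem~IV.1]{YCZC}, with a convergence rate
added. Its proof is in the Appendix.

\begin{theorem}\longthmtitle{Global stability of the incremental rule}
\label{thm:main}
For the system \eqref{eq:grid}--\eqref{eq:sys}, suppose that
\begin{subequations}\label{eq:cond}
\begin{align}
&\gamma_n'\le0\ \text{ and }\ \xi_n'\le0\quad\text{for all }n\in\Cc,
  \label{eq:mono}\\
&a<1,\label{eq:slope}\\
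&0<\epsilon<\min\Big\{1,\frac{2}{1+a+b}\Big\}.\label{eq:step}
\end{align}
\end{subequations}
Then there is a unique equilibrium $\ubf^\star$, and it is globally
asymptotically stable. Moreover,
\begin{equation}\label{eq:rho}
\rho:=\max\{1-\epsilon(1-a),\ \epsilon(1+a+b)-1\}<1,
\end{equation}
and for each $\sigma\in(\rho,1)$ there is a constant $M$ such that
\begin{equation}\label{eq:rate}
\|\ubf(t)-\ubf^\star\|\le M\sigma^t\|\ubf(0)-\ubf^\star\|
\end{equation}
for all $\ubf(0)\in\real^{2C}$ and $t\ge0$.
\end{theorem}

Conditions~\eqref{eq:mono}--\eqref{eq:step} are (10a)--(10c)
of~\cite{YCZC}. The requirement $\epsilon>0$ is tacit there, since for
$\epsilon=0$ every state is an equilibrium. In~\cite{YCZC} the
equilibrium functions take values in intervals of feasible powers. In
that case $\ubf^\star$ is feasible, being a value of $(\gammab,\xib)$,
and trajectories that start feasible remain so by convexity.

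\section{Comparison with Earlier Proofs}

The proof in~\cite{YCZC} proceeds as follows.
\begin{enumerate}
\item It builds time-varying transition matrices from difference
quotients and considers their infinite product.
\item It conjugates each of them by $\Rbf^{\frac12}$ to expose a
symmetric term.
\item It expresses the norm of that term through its two extreme
eigenvalues.
\item It verifies an inequality for each eigenvalue, one of them by a
second similarity.
\item It bounds the remaining term, which contains $\hat\Xbf$.
\end{enumerate}
We keep the last step, as~\eqref{eq:rem}. The other four are replaced
by the completed square~\eqref{eq:square}, which is a sum of scalar
inequalities followed by one use of $\|\Rbf\|$. The resulting factor
$\rho$ is the same one that can be extracted from the eigenvalue
estimates.

The argument of~\cite{YCZC} ends with the contraction of the voltages,
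our~\eqref{eq:contr}. The $C$ voltages do not determine the $2C$
setpoints, so either proof needs one more step. We supply it with a
weighted sum of norms, as is standard for systems in cascade.

The argument of~\cite{YFSC} also expands a weighted square, but it
drops the nonpositive cross term. Doing so here would require
$\epsilon<2/(1+b^2)$ even when $a=0$, which falls short
of~\eqref{eq:step} whenever $b>1$. In~\eqref{eq:square} the cross term
absorbs the quadratic term, and this gives the full stepsize range.

\section{Conclusions}

For the linearized grid with constant loads, the stability theorem
of~\cite{YCZC} follows from one completed square, the triangle
inequality, and Banach's fixed point theorem. For a stepsize in
$(0,1)$, its slope and stepsize conditions together say exactly that
the factor $|1-\epsilon-\frac{\epsilon b}{2}|+\frac{\epsilon b}{2}
+\epsilon a$ is less than one.

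\appendix[Proof of Theorem~\ref{thm:main}]

Take any two states. Write $\Delta$ for the difference between the
values of a quantity at these states, and a superscript $+$ for its
value after one update. Set
\[
\ebf:=\Delta\vbf,\quad
\gbf:=\Delta\gammab+\alpha^*\Delta\xib,\quad
L:=L_p+\alpha^*L_q.
\]
By~\eqref{eq:mono} and $\alpha^*\ge0$, the function
$\gamma_n+\alpha^*\xi_n$ is non-increasing and $L$-Lipschitz. Hence
$g_n^2\le L|e_n||g_n|=-Le_ng_n$. Summing over $n$ gives
$\gbf^\top\Rbf\gbf\le\|\Rbf\|\|\gbf\|^2\le-b\,\ebf^\top\gbf$, and so
\begin{align}
\|\Rbf\gbf+\tfrac b2\ebf\|_*^2
&=\gbf^\top\Rbf\gbf+b\,\ebf^\top\gbf+\tfrac{b^2}{4}\|\ebf\|_*^2
  \notag\\
&\le\tfrac{b^2}{4}\|\ebf\|_*^2.\label{eq:square}
\end{align}
Also, by~\eqref{eq:norms},
\begin{equation}\label{eq:rem}
\|\hat\Xbf\Delta\xib\|_*
\le\|\Rbf^{-1}\|^{\frac12}\|\hat\Xbf\|L_q\|\ebf\|
\le a\|\ebf\|_*.
\end{equation}
Equations~\eqref{eq:grid} and~\eqref{eq:sys} give
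\begin{align*}
\ebf^+&=(1-\epsilon)\ebf+\epsilon(\Rbf\Delta\gammab+\Xbf\Delta\xib)\\
&=(1-\epsilon-\tfrac{\epsilon b}{2})\ebf
 +\epsilon(\Rbf\gbf+\tfrac b2\ebf)+\epsilon\hat\Xbf\Delta\xib.
\end{align*}
By the triangle inequality, \eqref{eq:square}, and~\eqref{eq:rem},
\begin{equation}\label{eq:contr}
\|\ebf^+\|_*\le
\big(|1-\epsilon-\tfrac{\epsilon b}{2}|+\tfrac{\epsilon b}{2}
+\epsilon a\big)\|\ebf\|_*=\rho\|\ebf\|_*.
\end{equation}
The two signs of the absolute value give the two entries
in~\eqref{eq:rho}. Since $\epsilon>0$, they are less than one
by~\eqref{eq:slope} and~\eqref{eq:step}, respectively.

It remains to pass to the setpoints. Fix $\sigma\in(\rho,1)$ and let
$K:=\epsilon(L_p+L_q)\|\Rbf\|^{\frac12}$. Since
$0<1-\epsilon\le\rho<\sigma$, equations~\eqref{eq:sys}
and~\eqref{eq:norms} give
$\|\Delta\ubf^+\|\le\sigma\|\Delta\ubf\|+K\|\ebf\|_*$. Together
with~\eqref{eq:contr}, this shows that
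\[
D:=(\sigma-\rho)\|\Delta\ubf\|+K\|\ebf\|_*
\quad\text{satisfies}\quad D^+\le\sigma D.
\]
As $\ebf=\Rbf\Delta\pbf+\Xbf\Delta\qbf$ is linear in $\Delta\ubf$, the
map $\Delta\ubf\mapsto D$ is a norm on $\real^{2C}$. The update is thus
a contraction of a complete metric space, and by Banach's theorem it
has exactly one fixed point $\ubf^\star$. Iterating $D^+\le\sigma D$
with $\ubf^\star$ as the second state gives~\eqref{eq:rate}, because
all norms on $\real^{2C}$ are equivalent. Both Lyapunov stability and
global attraction follow from~\eqref{eq:rate}. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{ZL}
H.~Zhu and H.~J. Liu, ``Fast local voltage control under limited
reactive power: Optimality and stability analysis,'' arXiv:1510.07013,
2015.

\bibitem{ZFLCL}
X.~Zhou, M.~Farivar, Z.~Liu, L.~Chen, and S.~Low, ``Reverse and forward
engineering of local voltage control in distribution networks,''
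arXiv:1801.02015, 2018.

\bibitem{YCSC}
Z.~Yuan, G.~Cavraro, M.~K. Singh, and J.~Cort\'es, ``Learning provably
stable local Volt/Var controllers for efficient network operation,''
arXiv:2209.12956, 2022.

\bibitem{YCZC}
Z.~Yuan, G.~Cavraro, A.~S. Zamzam, and J.~Cort\'es, ``Unsupervised
learning for equitable DER control,'' \emph{Electric Power Systems
Research}, art.~110634, 2024. Numbering follows arXiv:2403.11068.

\bibitem{YFSC}
Z.~Yuan, J.~Feng, Y.~Shi, and J.~Cort\'es, ``Stability constrained
voltage control in distribution grids with arbitrary communication
infrastructure,'' arXiv:2507.18158, 2025.

\bibitem{Zames}
G.~Zames, ``On the input-output stability of time-varying nonlinear
feedback systems,'' Parts I and II, \emph{IEEE Transactions on
Automatic Control}, vol.~11, 1966.

\bibitem{GM}
P.~Giselsson and W.~M. Moursi, ``On compositions of special cases of
Lipschitz continuous operators,'' arXiv:1912.13165, 2019.

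\bibitem{RHY}
E.~K. Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graph: Nonexpansive
operators via 2D Euclidean geometry,'' arXiv:1902.09788, 2019.

\end{thebibliography}

\end{document}
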